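# Regret Lower Bounds for Learning LQG Systems Whose Noise Spectrum Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziemann and Sandberg derive $\sqrt T$ regret lower bounds from two conditions: the optimal policy leaves the Fisher information singular, and the missing information costs a proportional amount of regret. Under state feedback with nondegenerate noise, the first condition implies the second. We show that this implication fails under partial observation, and we determine what replaces $\sqrt T$.

For an over-actuated plant whose Gaussian disturbance has any bounded, nonconstant, log-integrable spectral density, we find the local minimax regret up to a factor $\log T$. It has order $\sqrt T$ exactly when the spectrum is bounded away from zero. As a spectral zero deepens, the regret falls to $\log T$ and then climbs back through every power of $T$ below $1/2$. The climb comes from a lower bound that *increases* with the available information, and it occurs even with a single unknown scalar. For rational spectra with a zero on the unit circle, we obtain the exact leading constant.

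## 1 Introduction

A controller that learns while it operates must pay for its own data. If the optimal feedback hides a parameter on which that feedback depends, the learner has to deviate from it. When a deviation of energy $P$ buys information of order $P$, the total cost is $P+T/P$, which is at least $2\sqrt T$. Ziemann and Sandberg [21] made this reasoning into a general method and applied it to a family of partially observed systems.

Under partial observation, however, the price of information depends on the frequency at which one probes. We study how far the method extends when the disturbance is very weak at some frequencies. Exploration then becomes cheap, but the optimal predictor becomes sensitive to model error. We quantify both effects.

### 1.1 Problem Formulation

Consider the plant

$$Y_t=b^\top U_t+W_t,\qquad t=1,\dots,T, \tag{1.1}$$

with cost $\mathbf E\sum_t (Y_t^2+\rho|U_t|^2)$, where $\rho>0$ is known and $b\in\mathbb R^m$ is unknown. A policy $\pi$ chooses $U_t$ from $Y_1,\dots,Y_{t-1}$ and an independent random seed. Its regret $\mathsf R_T^\pi(b)$ is its excess cost over the best policy that knows $b$. As in [21, Section 5], only the actuation is uncertain. The plant is over-actuated when $m\ge2$.

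The disturbance $W$ is a centered stationary Gaussian process with known spectral density $f$. Integrals over frequency use the measure $d\omega/2\pi$ on $[-\pi,\pi]$. Our standing assumption is

$$f\le F<\infty,\qquad \int\log f=0,\qquad f\text{ is not a.e. constant}.$$

The middle condition normalizes the one-step prediction variance to one. Thus $W_t=\sum_{j\ge0}G_j\eta_{t-j}$, where $\eta$ is standard white noise and $G(z)=\sum_j G_jz^j$ is the outer (minimum-phase) factor of $f$, with $G(0)=1$. When $f$ is rational, we also allow $W$ to *start at rest*, meaning $\eta_s=0$ for $s\le0$. Our results hold for either start.

Fix $b_0\ne0$ and $\alpha\in(0,1/4)$. We use the neighborhoods of [21]:

$$\varepsilon=T^{-\alpha},\qquad \mathcal B=\{b:|b-b_0|\le\varepsilon\},\qquad \mathsf R_T^\star=\inf_\pi\sup_{b\in\mathcal B}\mathsf R_T^\pi(b).$$

**Relation to the model of [21].** For rational $f$, (1.1) has a realization

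$$Y_t=h^\top x_{t-1}+b^\top U_t+\eta_t,\qquad x_t=A_0x_{t-1}+g\eta_t$$

with $A_0$ stable. This is an LQG system with state $(Y_t,x_t)$, rank-one $\Sigma_W$, $\Sigma_V=0$, $Q=I$ and $R=\rho I$. The running and terminal charges on $x$ do not depend on the policy. The filter Riccati equation is solved by $S=\Sigma_W$. The initial condition of [21] is therefore the start at rest with $U_1=0$, which our policy for (1.1) obeys. Hence assumptions A1–A3 of [21] hold.

Every output has conditional variance at least one, so no finite experiment reveals $b$ exactly.

### 1.2 Contribution

Let $\lambda_t$ be the least eigenvalue of the $t\times t$ Toeplitz matrix $\mathsf T_t(f)$. For $m\geq 2$, Theorem 4.1 says informally that

$$\text{Regret}\ \approx\ \sqrt{T\lambda_T}+\log(T/\lambda_T).$$

The first term is the mechanism of [21]. The second moves in the opposite direction. Table 1 lists the consequences.

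**Table 1: Local minimax regret for $m\ge2$.** Every instance is uninformative in the sense of [21].

| Spectrum | $\mathsf R_T^\star$ |
|---|---|
| $\operatorname{ess\,inf}f>0$ | $\Theta(\sqrt T)$ |
| $\operatorname{ess\,inf}f=0$ | $o(\sqrt T)$ |
| $f\asymp\lvert\omega\rvert^{2k}$, $0<k<1/2$ | $\Theta(T^{1/2-k})$ |
| $f\asymp\lvert\omega\rvert^{2k}$, $k>1/2$ | $\Theta(\log T)$ |
| $f\asymp\exp(-\lvert\omega\rvert^{-\beta})$, $0<\beta<1$ | $\Theta(T^{\beta/(1+\beta)})$ |

For rational $f$ with a zero on the circle, Theorem 4.2 identifies $\lim \mathsf R_T^\star/\log T$. This refutes the expectation in [21, Section 3.1] that failure of the optimal policy to identify its own gain forces $\sqrt T$ regret. It does not contradict the theorems there, which rely on both conditions.

### 1.3 Related Work

Square-root lower bounds were proved in [2, 15, 20, 21]. Upper bounds under partial observation appear in [8, 16], and offline lower bounds in [9].

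The sharpest classifications we know are due to Liu. For affine state feedback models with regular noise, an invisible direction that changes the gain forces $\sqrt T$ local regret [10]. For compact affine LQG families, the minimax regret is bounded, logarithmic or a rational power of $T$, and it is bounded only when the optimal law is constant [11]. The latter result assumes positive definite process and measurement covariances, which excludes spectral zeros. The degeneracy studied in [17] is a singular input penalty under full observation. We know of no earlier regret characterization in the presence of spectral zeros.

Several of our ingredients are classical.

- Probing at quiet frequencies is standard in input design [12], and spectral zeros are known to accelerate estimation [1].
- The auxiliary output in Lemma 2.1 is that of Clarke and Gawthrop [3].
- The least squares identity in Appendix A.2 underlies the logarithmic laws of [5, 6, 7].
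- Unit roots raise the logarithmic constant in passive prediction [13, 18].
- Our comparison with a single reference law follows Rissanen [14].

In our problem the learner chooses the regressors, so the lower bounds must also cover policies that avoid collecting information.

### 1.4 Notation

For a scalar or vector signal, $\|x\|_t^2=\sum_{s\le t}|x_s|^2$ and $\|x\|=\|x\|_T$. The orthogonal projection onto $b^\perp$ is $\Pi_b$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $(b_0,\rho,m,f,\alpha)$. The horizon $T$ is assumed large, and $o(1)$ is uniform over $\mathcal B$. Put

$$D_T=\log\frac{T}{\lambda_T},\qquad \gamma(b)=\frac{|b|^2}{\rho+|b|^2},\qquad\gamma_0=\gamma(b_0).$$

## 2 Innovations, Regret and a Reduction to Testing

Let $\Gamma_t$ be the covariance of $(W_1,\dots,W_t)$, and let $\Gamma_t^0$ be the same covariance for the start at rest. Then

$$\Gamma_t^0\preceq\Gamma_t\preceq\mathsf T_t(f)\preceq FI. \tag{2.1}$$

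Write $W=M\nu$, where $M$ is the Cholesky factor of $\Gamma_T$ and $\nu$ is standard white noise. The diagonal entries $\sigma_t=M_{tt}$ lie in $[1,\sqrt F]$.

The prediction $\hat W_t=W_t-\sigma_t\nu_t$ has covariance matrix at most $4FI$, and $\operatorname{Var}\hat W_t\to\int f-1>0$. Chebyshev's inequality gives

$$\mathbf P\big(ct\le\|\hat W\|_t^2\le Ct\big)\ge1-C/t. \tag{2.2}$$

Whitening in time, $Z=M^{-1}Y$ and $\Phi=M^{-1}U$, produces a regression with predictable regressors:

$$Z_t=b^\top\Phi_t+\nu_t. \tag{2.3}$$

**Lemma 2.1.** *Let $K=-b/(\rho+|b|^2)$ and $\psi(b)=\rho b/|b|^2$, and put*

$$r_t=U_t-K\hat W_t,\qquad \xi_t=\hat W_t+(b+\psi(b))^\top U_t.$$

*Then*

$$\mathsf R_T^\pi(b)=\mathbf E_b\big[\|b^\top r\|^2+\rho\|r\|^2\big]=\mathbf E_b\big[\gamma(b)\|\xi\|^2+\rho\|\Pi_bU\|^2\big].$$

*Proof.* The conditional stage cost is $\sigma_t^2+(b^\top U_t+\hat W_t)^2+\rho|U_t|^2$. Completing the square gives the first equality. The second follows from $\xi_t=b^\top r_t/\gamma(b)$ and $\Pi_br_t=\Pi_bU_t$. ∎

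Thus a policy with low regret makes $Y_t+\psi(b)^\top U_t$ nearly white. To exploit this, fix a policy and a predictable sequence $\mu_t$ computed from the data. Let $\mathbf Q$ be the law of the seed and outputs when $Y_t$ is conditionally $\mathsf N(-\mu_t,\sigma_t^2)$.

**Lemma 2.2.** *Let $\zeta_t=(\xi_t+\mu_t-\psi(b)^\top U_t)/\sigma_t$. Then*

$$\log\frac{d\mathbf P_b}{d\mathbf Q}=\tfrac12\|\zeta\|^2+\sum_t\zeta_t\nu_t.$$

*Moreover, every event $A$ satisfies*

$$\mathbf P_b(A)\log\frac1{\mathbf Q(A)}\le\log2+\tfrac12\mathbf E_b\|\zeta\|^2.$$

*Proof.* The first claim follows from $(Y_t+\mu_t)/\sigma_t=\nu_t+\zeta_t$. The second is the data processing inequality for relative entropy. ∎

## 3 Experiment Design and the Noise Spectrum

A *window* of length $\tau$ is an interval $\{t_0+1,\dots,t_0+\tau\}$. Let $a$ be a real unit eigenvector of $\mathsf T_\tau(f)$ for $\lambda_\tau$, and write $[x]=\sum_{s\le\tau}a_sx_{t_0+s}$. By (2.1), each window provides a measurement

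$$[Y]=b^\top[U]+[W],\qquad \mathbf E[W]^2\le\lambda_\tau. \tag{3.1}$$

### 3.1 The Price of Information

**Proposition 3.1.** *For $m\ge2$, the instance $b_0$ is locally uninformative in the sense of [21], with subspace $b_0^\perp$. Let $\mathtt I$ be the Fisher information at $b_0$ and horizon $T$. The least $L$ such that $\operatorname{tr}(\Pi_{b_0}\mathtt I)\le L\,\mathsf R_T^\pi(b_0)$ for all policies is $1/(\rho\lambda_{\min}(\Gamma_T))$.*

*Proof.* By (2.3), the Fisher information is $\mathbf E\sum_t\Phi_t\Phi_t^\top$. The optimal policy for $b_0$ uses inputs parallel to $b_0$, whatever the true parameter. Its information therefore annihilates $b_0^\perp$. The derivative of $K$ in a direction $v\perp b_0$ is $-v/(\rho+|b_0|^2)$, which is nonzero for $v\neq0$.

By Lemma 2.1,

$$\mathbf E\|M^{-1}\Pi_{b_0}U\|^2\le \frac{\mathsf R_T^\pi(b_0)}{\rho\lambda_{\min}(\Gamma_T)}.$$

Equality holds when $r$ is a bottom eigenvector of $\Gamma_T$ times a vector in $b_0^\perp$. ∎

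The next estimates are of a classical type; see [4], and [19] for the growth bound behind (i). Appendix B contains proofs.

**Lemma 3.1.**

*(i) Always, $\lambda_t\downarrow\operatorname{ess\,inf}f$ and $\log(1/\lambda_t)=o(\sqrt t)$.*

*(ii) Suppose $f\asymp\prod_j|e^{i\omega}-z_j|^{2k_j}$ for finitely many distinct points $z_j$ of the unit circle and $k_j\geq0$. Let $k=\max_j k_j$. Then $\lambda_t\asymp\lambda_{\min}(\Gamma_t^0)\asymp t^{-2k}$. If $f$ is rational and $k\ge1$, then also $\operatorname{tr}\Gamma_t^{-1}\lesssim t^{2k}$.*

*(iii) If $f\asymp\exp(-|\omega|^{-\beta})$ with $0<\beta<1$, then $\log(1/\lambda_t)\asymp t^{\beta/(1+\beta)}$ for large $t$.*

In particular, $\lambda_{\min}(\Gamma_t)\asymp\lambda_t$ for every start that we allow.

### 3.2 Experiments That Are Too Informative

Low regret makes the observed signal look nearly the same under neighboring parameters. A quiet frequency makes those parameters easy to distinguish. The next bound comes from the conflict between these two properties.

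**Proposition 3.2.** *For every $m\ge1$,*

$$\mathsf R_T^\star\ge(\gamma_0-o(1))\big(\log(1/\lambda_T)-7\log T\big).$$

*Proof.* We may assume $\lambda_T<T^{-7}$. Consider $b_\vartheta=(1+\vartheta)b_0$ for $0\le\vartheta\le1/T$. Take $\mu_t=\psi(b_0)^\top U_t$ in Lemma 2.2. Use the whole horizon as a window, and set

$$y=[Y+\mu],\qquad u=b_0^\top[U],\qquad w=T\sqrt{\lambda_T}.$$

Under $b_\vartheta$ we have $y-(\vartheta+1/\gamma_0)u=[W]$. Hence the event

$$A_\vartheta=\{|y-(\vartheta+1/\gamma_0)u|\le w\}$$

has $\mathbf P_{b_\vartheta}$-probability at least $1-T^{-2}$.

Now fix the data. If $|y|\ge2w$ and some $A_\vartheta$ occurs, then $|u|\ge c|y|$. In all cases, the set of $\vartheta$ for which $A_\vartheta$ occurs has length at most $\min\{1,Cw/|y|\}$.

Under $\mathbf Q$, the variable $y$ is Gaussian with variance at least one, whatever the policy. Therefore

$$\int_0^{1/T}\mathbf Q(A_\vartheta)\,d\vartheta\lesssim w\log(1/w).$$

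Lemma 3.1(i) gives $\log(1/w)\le T$. So some $\vartheta$ has $\mathbf Q(A_\vartheta)\lesssim T^3\sqrt{\lambda_T}$.

Let $\mathsf R$ be the regret at this parameter. Since $\mathbf E\|U\|^2\lesssim T+\mathsf R$,

$$(\mathbf E\|\zeta\|^2)^{1/2}\le\big(\mathsf R/\gamma(b_\vartheta)\big)^{1/2}+CT^{-1}(T+\mathsf R)^{1/2}.$$

Lemma 2.2 completes the proof. ∎

## 4 Regret Lower Bounds and Their Sharpness

The proofs for this section are in Appendix A.

**Theorem 4.1.** *Let $m\ge2$ and*

$$H_T=\max_{t\le T}\min\big\{\varepsilon^2t,\sqrt{t\lambda_t}\big\}+\log(T/\lambda_T).$$

*Then $H_T\lesssim\mathsf R_T^\star\lesssim H_T\log T$.*

In the following cases the logarithmic gap can be removed.

**Corollary 4.1.** *Let $m\ge2$.*

*(a) If $\operatorname{ess\,inf}f>0$, then $\mathsf R_T^\star\asymp\sqrt T$. Otherwise $\mathsf R_T^\star=o(\sqrt T)$.*

*(b) If $f\asymp|\omega|^{2k}$, then $\mathsf R_T^\star\asymp T^{1/2-k}$ for $0<k<1/2$, and $\mathsf R_T^\star\asymp\log T$ for $k>1/2$.*

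*(c) If $f\asymp\exp(-|\omega|^{-\beta})$ with $0<\beta<1$, then $\mathsf R_T^\star\asymp T^{\beta/(1+\beta)}$. This also holds for $m=1$.*

Three comments help to place these results.

- By (a) and Proposition 3.1, square-root regret holds in this family exactly when the information–regret inequality at $b_0$ has a constant independent of $T$.
- In (c) with $m=1$, the cost is observed, only one scalar is unknown, and the optimal policy has nonsingular Fisher information. Even so, every exponent in $(0,1/2)$ occurs.
- We do not remove the factor $\log T$ for every spectrum. For $f\asymp|\omega|$, Theorem 4.1 only places the regret between $\log T$ and $\log^2T$.

**The exact constant for finite-dimensional systems.**

**Theorem 4.2.** *Let $f$ be rational, and suppose that the largest multiplicity of a zero of $G$ on the unit circle is $k\ge1$. For every $m\ge1$,*

$$\lim_{T\to\infty}\frac{\mathsf R_T^\star}{\log T}=\frac{|b_0|^2}{\rho+|b_0|^2}\,\big(2k+m-1-2\alpha m\big).$$

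For example, take two inputs and $W_t=\eta_t-\phi\eta_{t-1}$. The regret is $\Theta(\sqrt T)$ for every $0<|\phi|<1$. At $|\phi|=1$ it is $(\gamma_0(3-4\alpha)+o(1))\log T$.

The factor in parentheses in Theorem 4.2 equals $(2k-2\alpha)+(m-1)(1-2\alpha)$. Starting from prior precision $T^{2\alpha}$, the learner cannot avoid acquiring information $T^{2k}$ along $b$. In each remaining direction it needs only $T$. More is available at bounded input energy, but acquiring it incurs prediction error. Our policy therefore applies a compensating input that stops information from accumulating in those directions.

## 5 Extension to a Sensor That the Optimal Policy Ignores

The logarithm above arises because the optimal controller filters the quiet measurement. In the family of [21, Section 5], it ignores the actuator sensor altogether. There the regret is

$$\sum_t\mathbf E\,(U_t-K_1(B)\hat X_t)^\top(2B^\top B+\rho I)(U_t-K_1(B)\hat X_t),$$

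where $B\in\mathbb R^{n\times m}$ and $K_1(B)=-(2B^\top B+\rho I)^{-1}B^\top$. The filtered state $\hat X$ is observed, is exogenous, and has bounded second moments. With unit sensor gain, the learner also sees $BU_t$ plus noise independent of $\hat X$. For $m>n$ these instances are uninformative.

Replace the sensor's white noise by $n$ independent copies of $W$, independent of the penalized states. This changes neither the optimal policy nor the regret formula.

**Proposition 5.1.** *On any fixed compact convex set of matrices $B$, there is a policy that does not know $T$ and has regret at most*

$$C\Big(1+\sum_{2^j\le T}\sqrt{2^j\lambda_{2^j}}\Big),$$

*where $C$ depends on the set and the system. In particular, the regret is bounded if $f$ is rational and has a zero.*

*Proof.* Stage $j\geq0$ consists of $m+2$ windows of length $2^j$. At position $s$ of window $i$, apply

$$U_t=K_1(\hat B_j)\hat X_t+\sqrt{P_j}\,a_s\chi_i,\qquad P_j=\sqrt{2^j\lambda_{2^j}},$$

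where the $\chi_i$ are fresh standard Gaussian vectors. Obtain $\hat B_{j+1}$ by least squares from the window measurements, and project it onto the parameter set.

Condition on $\hat X$, the sensor noise and all earlier probes. The design matrix $\mathbf X$ is then a fixed matrix plus independent $\mathsf N(0,P_j)$ entries. Each diagonal entry of $(\mathbf X^\top\mathbf X)^{-1}$ is the inverse squared distance from a column to the span of the others. Given those others, the squared distance is $P_j$ times a noncentral chi-square variable with three degrees of freedom. The inverse of such a variable has mean at most one.

Hence $\mathbf E[\|\hat B_{j+1}-B\|_F^2\mid\hat X]\lesssim\lambda_{2^j}/P_j$. As $K_1$ is Lipschitz, stage $j+1$ costs $O(P_j+P_{j+1})$. Sum over the stages and apply Lemma 3.1(ii). ∎

## A Proofs for Section 4

### A.1 The Lower Bound in Theorem 4.1

Fix a policy, and let $\mathsf R$ be the supremum of its regret over $\mathcal B$.

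**The exploration term.** Let $t\le T$ exceed a sufficiently large constant. Put $h=\min\{\varepsilon,(\lambda_t/t)^{1/4}\}$ and $b'=b_0+hv$, where $v\perp b_0$ is a unit vector.

By (2.2), for some constant $c_1>0$,

$$|\Pi_{b'}K(b_0)|\,\|\hat W\|_t\ge2c_1h\sqrt t$$

with probability at least $7/8$. Suppose that $\mathsf R\le\rho c_1^2h^2t/8$. By Markov's inequality for $\|r\|^2$, the event $\{\|\Pi_{b'}U\|_t\ge c_1h\sqrt t\}$ has probability at least $3/4$ under $b_0$ and at most $1/8$ under $b'$.

Pinsker's inequality for the first $t$ observations, together with (2.3), gives

$$\tfrac12\le\tfrac12h^2\,\mathbf E_{b_0}\|v^\top\Phi\|_t^2\lesssim h^2\mathsf R/\lambda_t.$$

Whether or not the supposition holds, we conclude that

$$\mathsf R\gtrsim\min\{h^2t,\lambda_t/h^2\}=\min\{\varepsilon^2t,\sqrt{t\lambda_t}\}.$$

The omitted values of $t$ contribute $O(1)$ to $H_T$.

**The term $\log T$.** We may assume $\mathsf R\le\log T$. Choose $\lfloor T^{1/8}\rfloor$ points of $\mathcal B$ with norm $|b_0|$ and pairwise angles at least $cT^{-3/8}$. For each of them, let

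$$A_b=\{\|\Pi_bU\|\le\log T,\ \|U\|\ge c\sqrt T\}.$$

Then $\mathbf P_b(A_b)\ge1/2$ by (2.2) and Markov's inequality. The events are disjoint, because

$$\|\Pi_bU\|+\|\Pi_{b'}U\|\ge\|U\|\sin\angle(b,b').$$

Take $\mu_t=\rho\operatorname{sign}(b_0^\top U_t)|U_t|/|b_0|$. For each chosen $b$,

$$|\mu_t-\psi(b)^\top U_t|\le4\rho|\Pi_bU_t|/|b_0|.$$

This is immediate when $|\Pi_bU_t|\ge|U_t|/2$. Otherwise $b^\top U_t$ and $b_0^\top U_t$ have the same sign, and it follows from the triangle inequality.

Hence $\mathbf E_b\|\zeta\|^2\lesssim\mathsf R$. Some $A_b$ has $\mathbf Q$-probability at most $1/\lfloor T^{1/8}\rfloor$, so Lemma 2.2 yields $\mathsf R\gtrsim\log T$.

Combining this with Proposition 3.2 gives $\mathsf R\gtrsim D_T$, and thus $\mathsf R\gtrsim H_T$. ∎

### A.2 A Policy

The policy uses one estimate of $b$ to predict the output and another to set the gain.

**Prediction.** Put $\kappa=\varepsilon^{-2}D_T/\log T$ and

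$$S_t=\kappa I+\sum_{s\le t}\Phi_s\Phi_s^\top,\qquad \hat b_t=S_t^{-1}\Big(\kappa b_0+\sum_{s\le t}\Phi_sZ_s\Big).$$

Estimate $\hat W_t$ by

$$\widetilde W_t=\sum_{s<t}M_{ts}(Z_s-\hat b_{t-1}^\top\Phi_s).$$

**Control.** Given a gain estimate $\tilde b\in\mathcal B$ and a probe $v_t$, solve

$$U_t=v_t-\rho^{-1}\tilde b\,(\hat b_{t-1}^\top U_t+\widetilde W_t). \tag{A.1}$$

If $|\hat b_{t-1}-b_0|>|b_0|/2$, or if the solution has $|U_t|>T$, *abort* and use zero inputs from that time on. When the first test is passed, $\hat b_{t-1}^\top\tilde b\geq0$. The matrix $I+\tilde b\hat b_{t-1}^\top/\rho$ then has a uniformly bounded inverse.

**Probing.** Set $v_1=0$ and $\tilde b_1=b_0$. From time $2$, run stages $j=1,\dots,J$. Stage $j$ uses $\tilde b_j$ and has $m+N$ consecutive windows of length $\tau_j$. In window $i\le m$, probe input $i$ with the waveform $\sqrt{P_j}\,a$. The remaining $N$ windows have no probe.

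At the end of the stage, let $\tilde b_{j+1}$ minimize $\sum_i([Y]_i-b'^\top[U]_i)^2$ over $b'\in\mathcal B$. After the last stage, keep $\tilde b_{J+1}$ and, unless stated otherwise, stop probing. A schedule that exceeds the horizon is truncated.

We use two kinds of schedule.

- **Large probes:** $N=0$ and $C_0D_T\le P_j\le T$, for a large constant $C_0$.
- **Small probes:** $f$ is as in Theorem 4.2, $N=\lceil\log^2T\rceil$, $P_j=1$, $J=O(1)$, and every $\tau_j$ is at least a fixed positive power of $T$.

The constants below do not depend on the choice of a large-probe schedule.

**Step 1: the least squares identity.** Define

$$d_t=\hat b_t-b,\qquad V_t=d_t^\top S_td_t,\qquad q_t=\Phi_t^\top S_{t-1}^{-1}\Phi_t,$$

$$e_t=d_{t-1}^\top\Phi_t,\qquad \bar e_t=e_t/\sqrt{1+q_t}.$$

The Sherman–Morrison formula gives

$$V_t+\bar e_t^2=V_{t-1}+\frac{2e_t\nu_t}{1+q_t}+\frac{q_t\nu_t^2}{1+q_t}.$$

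Let $\Delta=\log\det(S_T/\kappa)=\sum_t\log(1+q_t)$. The abort rule ensures $\|U\|^2\le T^3$, so $\Delta\lesssim D_T$ on every path. Taking expectations yields

$$\mathbf E\|\bar e\|^2\le\kappa\varepsilon^2+\mathbf E\Delta. \tag{A.2}$$

Next apply Ville's inequality, using $\mathbf Ee^{u\nu_t}=e^{u^2/2}$ and $\mathbf Ee^{w\nu_t^2/4}\le e^{w/2}$ for $0\le w\le1$. With probability at least $1-2e^{-x}$, simultaneously for all $t$,

$$\sum_{s\le t}\frac{2e_s\nu_s}{1+q_s}\le\tfrac12\|\bar e\|_t^2+4x,\qquad \sum_{s\le t}\frac{q_s\nu_s^2}{1+q_s}\le2\Delta+4x.$$

Together with Gaussian tail bounds, this gives an event $\mathcal G$ of probability at least $1-T^{-7}$ on which

$$\max_tV_t+\|\bar e\|^2\lesssim D_T,\qquad \hat W_t^2+[\hat W]_i^2\lesssim\log T,\qquad [W]_i^2\lesssim\lambda_{\tau_j}\log T \tag{A.3}$$

for all times and scheduled windows.

For small probes, we also include in $\mathcal G$ the condition $\sum_{i>m}[\sigma\nu]_i^2\ge N/2$ in each stage. The variables $[\sigma\nu]_i$ are independent Gaussians of variance at least one, so this condition fails with probability at most $Je^{-cN}$.

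**Step 2: prediction errors on $\mathcal G$.** Since $\sum_sM_{ts}^2\le F$, Cauchy–Schwarz gives

$$|\widetilde W_t-\hat W_t|^2\le FV_{t-1},\qquad \sqrt{q_t}\le|U_t|/\sqrt\kappa+\sqrt F.$$

The second bound uses $\sigma_t\Phi_t=U_t-\sum_{s<t}M_{ts}\Phi_s$.

Also $|d_t|^2\lesssim D_T/\kappa=\varepsilon^2\log T=o(1)$. By (A.1), $|U_t|^2\lesssim D_T+|v_t|^2$. Thus the policy does not abort as long as $|v_t|^2\le T$. Using $\bar e_t^2\lesssim D_T=o(\kappa)$, we obtain

$$e_t^2=(1+q_t)\bar e_t^2\le C\bar e_t^2+o(1)|v_t|^2. \tag{A.4}$$

Finally, $\hat b_{t-1}^\top U_t+\widetilde W_t=b^\top U_t+\hat W_t+\sigma_te_t$. Substitution in (A.1) gives

$$U_t=(I+\tilde bb^\top/\rho)^{-1}v_t+\widetilde K(\hat W_t+\sigma_te_t),\qquad \widetilde K=-\frac{\tilde b}{\rho+b^\top\tilde b}, \tag{A.5}$$

where $|\widetilde K-K|\lesssim|\tilde b-b|\le2\varepsilon$.

**Step 3: gain errors on $\mathcal G$.** In stage $j$, let $\mathbf X$ have rows $[U]_i^\top$, and put $w_i=[\hat W+\sigma e]_i$. By (A.3) and (A.4),

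$$\sum_{i\le m}w_i^2\le CD_T+o(1)P_j.$$

For any unit vector $x$, the first $m$ rows and (A.5) therefore give

$$|\mathbf Xx|\ge c\sqrt{P_j}-C|x^\top\widetilde K|\sqrt{D_T}.$$

For large probes, this shows $|\mathbf Xx|\gtrsim\sqrt{P_j}$.

For small probes, write $w_i=[W]_i-[\sigma\nu]_i+[\sigma e]_i$. Over $i>m$, the sums of squares of these three terms are respectively $o(N)$, at least $N/2$, and $O(\log T)$. Hence $\sum_{i>m}w_i^2\ge N/4\ge D_T$. The unprobed rows give $|\mathbf Xx|\ge|x^\top\widetilde K|\sqrt{D_T}$. Combining the two inequalities again yields $|\mathbf Xx|\gtrsim\sqrt{P_j}$.

Since $b$ is feasible in the constrained least squares problem, in both cases

$$|\tilde b_{j+1}-b|^2\lesssim P_j^{-1}\sum_i[W]_i^2. \tag{A.6}$$

**Step 4: regret.** Put $\tau_{J+1}=T$ and

$$\mathcal S=(m+N)\varepsilon^2\tau_1+\sum_{j\le J}\Big(P_j+(m+N)^2\frac{\tau_{j+1}\lambda_{\tau_j}}{P_j}\Big).$$

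Gaussian fourth moments give $\mathbf E\big([W]_i^2\hat W_t^2\big)\lesssim\lambda_{\tau_j}$. By (A.6), the total contribution of $(\widetilde K-K)\hat W_t$ on $\mathcal G$ is $O(\mathcal S)$ in expectation. The complement of $\mathcal G$ contributes $o(1)$ to the regret, by $\|U\|^2\le T^3$ and Cauchy–Schwarz.

Lemma 2.1 and (A.5) now give

$$\sqrt{\mathsf R_T^\pi(b)}\le\sqrt{(\gamma_0+o(1))\,\mathbf E\mathbf 1_{\mathcal G}\|\sigma e\|^2}+C\sqrt{\mathcal S+\mathbf E\mathbf 1_{\mathcal G}\|v\|^2}+o(1). \tag{A.7}$$

If $\|v\|^2\lesssim\sum_jP_j$ on $\mathcal G$, as holds for the scheduled probes, then (A.4) yields

$$\mathsf R_T^\pi(b)\lesssim D_T+\mathcal S. \tag{A.8}$$

### A.3 Completing Theorem 4.1 and Corollary 4.1

We apply (A.8) with large probes.

*Theorem 4.1.* Let $\tau_1$ be the first power of two with $\varepsilon^2\tau_1\ge\sqrt{\tau_1\lambda_{\tau_1}}$. It is at most $T$ because $\alpha<1/4$. Double the lengths for as long as they are at most $T$. Then $\varepsilon^2\tau_1\le2H_T$ and $\tau_j\lambda_{\tau_j}\le H_T^2$. The choice $P_j=C_0H_T$ gives $\mathcal S\lesssim H_T\log T$.

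*Part (a).* Use one stage with fixed window length $\tau$ and $P_1=C_0D_T+\sqrt{T\lambda_\tau}$. By Lemma 3.1(i), $\limsup_T\mathsf R_T^\star/\sqrt T\le C\sqrt{\lambda_\tau}$. Let $\tau\to\infty$.

*Part (b) with $k<1/2$.* Use $\tau_j=2^j\le T$ and $P_j=C_0D_T+\tau_j^{1/2-k}$. Then $\mathcal S\lesssim T^{1/2-k}+\log^2T$.

*The remaining cases.* Here $\lambda_t\lesssim t^{-1-\delta}$ for some $\delta>0$. Take $\tau_1=\lceil T^\alpha\rceil$ and $\tau_{j+1}=\lceil\tau_j^{1+\delta}\rceil$ for as long as these are at most $T$. Put $P_j=C_0D_T$. There are $O(1)$ stages, so $\mathcal S\lesssim D_T$. This applies to every $m\geq1$.

The matching lower bounds follow from Section A.1, Proposition 3.2 and Lemma 3.1. ∎

### A.4 The Upper Bound in Theorem 4.2

Here $D_T\asymp\log T$ and $\kappa\asymp T^{2\alpha}$. Use small probes with

$$\tau_J=\big\lceil(TN^2)^{1/(2k)}\big\rceil,\qquad \tau_j=\big\lceil\tau_{j+1}^{2/3}\big\rceil\quad(j<J).$$

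Choose the constant $J$ large enough that $\tau_1\le T^\alpha$. Then $\mathcal S=O(1)$, and the stages end at a time $t_*=T^{1/(2k)+o(1)}$.

**Stopping the flow of information.** Let $\Pi=\Pi_{\tilde b_{J+1}}$. In stage $j$,

$$|\Pi\widetilde K|\lesssim|\tilde b_j-b|+|\tilde b_{J+1}-b|.$$

By (A.3)–(A.6), on $\mathcal G$,

$$\|\Pi U\|_{t_*}^2\lesssim1+(\log T)^C\Big(\varepsilon^2\tau_1+\sum_{j<J}\tau_{j+1}\lambda_{\tau_j}+t_*\lambda_{\tau_J}\Big)=O(1).$$

At time $t_*$, extend $(\Pi U_t)_{t\le t_*}$ by Lemma B.1, and use the extension as $v_t$ for $t>t_*$. These probes lie in the range of $\Pi$. They have energy $O(1)$ on $\mathcal G$, so (A.7) and (A.8) still apply.

After $t_*$, the feedback term in (A.1) is parallel to $\tilde b_{J+1}$. Hence $\Pi U_t=v_t$. By (2.1) and Lemma B.1,

$$\|\Pi\Phi\|^2\le\|G^{-1}\Pi U\|^2\lesssim t_*^{2k}=T^{1+o(1)}\qquad\text{on }\mathcal G.$$

For the remaining direction, write

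$$\Phi=K\big(\nu-M^{-1}(\sigma\nu)\big)+M^{-1}r.$$

Lemma 3.1(ii) and (A.8) give $\mathbf E\|\Phi\|^2\lesssim T^{2k}\log T$.

Apply Hadamard's inequality to $S_T$ in an orthonormal basis adapted to $\Pi$, and then Jensen's inequality. Since $\Delta\lesssim\log T$ off $\mathcal G$ as well,

$$\mathbf E\Delta\le\big(2k-2\alpha+(m-1)(1-2\alpha)+o(1)\big)\log T. \tag{A.9}$$

**Removing the constant in (A.4).** Fix $\delta>0$. By Szegő's theorem [4], there is a real polynomial $p$ with $p(0)=1$ and $\int|p|^2f\le1+\delta^2$. For $t>\deg p$, write

$$\sum_jp_jW_{t-j}=\sigma_t\nu_t+\sum_{s<t}c_{ts}\nu_s.$$

By (2.1), $\sigma_t^2+\sum_sc_{ts}^2\le1+\delta^2$. As $\sigma_t\ge1$, we have $\sum_sc_{ts}^2\le\delta^2$.

The same linear identity holds with $(U,\Phi)$ in place of $(W,\nu)$. On $\mathcal G$, where $|U_t|^2\lesssim\log T$, it gives

$$\sqrt{q_t}\le\kappa^{-1/2}\Big|\sum_jp_jU_{t-j}\Big|+\delta\le\delta+o(1).$$

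For the finitely many $t\le\deg p$, we have $|e_t|\le|d_{t-1}||\Phi_t|=o(1)$. Since $\delta$ is arbitrary,

$$\|\sigma e\|^2\le(1+o(1))\|\bar e\|^2+o(1)\qquad\text{on }\mathcal G.$$

Combine this with (A.2), (A.7) and (A.9). ∎

### A.5 The Lower Bound in Theorem 4.2

By the upper bound, it suffices to consider policies with regret $O(\log T)$ on $\mathcal B$. Draw $b$ uniformly from $\mathcal B$. In this subsection, $\mathbf P$ and $\mathbf E$ include that draw. Fix $\delta\in(0,1/4)$ and put $\ell=\log^2T$.

**Confidence sets.** Let $\mathcal T$ consist of the integers $\lfloor2^{-i}T\rfloor\ge T^\alpha$, $i\geq0$. For $t\in\mathcal T$, place $\lfloor t^\delta\rfloor$ disjoint windows of length $\tau=\lfloor t^{1-\delta}\rfloor$ in $[1,t]$.

Since $\sum_i|[r]_i|^2\le\|r\|^2$, one of these windows satisfies $\mathbf E|[r]|^2\lesssim t^{-\delta}\log T$. Fix that window, which is deterministic.

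With probability $1-o(1)$, simultaneously for all $t\in\mathcal T$, the event in (2.2) holds and

$$\|r\|\le\ell,\qquad |[r]|\le\ell t^{-\delta/2},\qquad |[W]|\le\ell\sqrt{\lambda_\tau},\qquad |[\hat W]|\ge1/\ell.$$

The first three bounds follow from Markov's inequality. For the fourth, $[\hat W]=[W]-[\sigma\nu]$ is Gaussian with standard deviation at least $1-\sqrt{\lambda_\tau}$. Call this joint event $\mathcal E$.

From the data up to time $t$, define

$$\mathcal C_t=\big\{b'\in\mathcal B:\ \|\Pi_{b'}U\|_t\le\ell,\ \ |[Y]-b'^\top[U]|\le\ell\sqrt{\lambda_\tau}\big\}.$$

On $\mathcal E$, this set contains $b$. Moreover $[U]=[\hat W](K+z)$ with $|z|\le\ell^2t^{-\delta/2}=o(1)$. Every $b'\in\mathcal C_t$ satisfies $|\Pi_{b'}K|\,\|\hat W\|_t\le2\ell$, and hence

$$|\Pi_bb'|\lesssim\ell/\sqrt t,\qquad |(b'-b)^\top(K+z)|\le2\ell^2\sqrt{\lambda_\tau}.$$

These inequalities confine $\mathcal C_t$ to the intersection of a cylinder and a transversal slab. Since $\sqrt{\lambda_\tau}\asymp t^{-k(1-\delta)}$, they imply

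$$|b^\top(b'-b)|+|b'-b|^2\lesssim t^{-1/2-\delta/3}\qquad(b'\in\mathcal C_t). \tag{A.10}$$

They also imply, for a deterministic number $\upsilon$,

$$\frac{\operatorname{vol}\mathcal C_T}{\operatorname{vol}\mathcal B}\le\upsilon=T^{-k(1-\delta)-(m-1)/2+\alpha m+o(1)}. \tag{A.11}$$

**The reference law.** Let $t<t'$ be consecutive elements of $\mathcal T$. For $t<s\le t'$, let $\check b_s$ be the lexicographically first point of $\mathcal C_t$. Use $b_0$ if that set is empty, or if $s\le\min\mathcal T$. Define $\mathbf Q$ by $\mu_s=\psi(\check b_s)^\top U_s$.

We have the identity

$$(\psi(b')-\psi(b))^\top b=\rho\,b'^\top(b-b')/|b'|^2.$$

Use $U=K\hat W+r$, together with (2.2) and (A.10). On $\mathcal E$,

$$\|\mu-\psi(b)^\top U\|^2\lesssim\varepsilon^2\ell^2+\varepsilon^2T^\alpha+\sum_{t\in\mathcal T}t^{-2\delta/3}=o(1).$$

Thus $\|\zeta\|\le\|\xi\|+o(1)$ on $\mathcal E$.

Recall that $\mathbf E\|\xi\|^2\lesssim\log T$. Stop the martingale $\sum_t\zeta_t\nu_t$ before its predictable variation exceeds $(\log T)^{3/2}$. Chebyshev's inequality then shows that it is $o(\log T)$ in probability. By Lemma 2.2, with probability $1-o(1)$,

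$$\log\frac{d\mathbf P_b}{d\mathbf Q}\le\tfrac12\|\xi\|^2+o(\log T). \tag{A.12}$$

**Change of measure.** The law $\mathbf Q$ does not depend on $b$. Changing measure and integrating over $b$ first gives

$$\mathbf P\Big(b\in\mathcal C_T,\ \frac{\operatorname{vol}\mathcal C_T}{\operatorname{vol}\mathcal B}\le\upsilon,\ \frac{d\mathbf P_b}{d\mathbf Q}\le\frac1{\ell\upsilon}\Big)\le\frac1\ell.$$

By (A.11) and (A.12), with probability $1-o(1)$,

$$\|\xi\|^2\ge\big(2k(1-\delta)+m-1-2\alpha m-o(1)\big)\log T.$$

Take expectations, apply Lemma 2.1, and let $\delta\downarrow0$. ∎

## B Toeplitz Estimates

A function $h$ analytic in the unit disc acts on signals by causal convolution. Weighting time $s$ by $e^{-\delta s}$ and applying Parseval's identity gives

$$\|hx\|_t\le e^{\delta t}\sup_{|z|=e^{-\delta}}|h(z)|\,\|x\|_t. \tag{B.1}$$

Since $x^\top(\Gamma_t^0)^{-1}x=\|G^{-1}x\|_t^2$, it follows that

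$$\lambda_t\ge\lambda_{\min}(\Gamma_t^0)\ge e^{-2\delta t}\inf_{|z|=e^{-\delta}}|G(z)|^2. \tag{B.2}$$

Here $\log|G|^2$ is the Poisson integral of $\log f$. For $\delta\le1$, the Poisson kernel at radius $e^{-\delta}$ is at most $C/\delta$.

For upper bounds, we use the fact that $\lambda_t$ is the minimum of $\int|p|^2f\big/\int|p|^2$ over nonzero complex polynomials of degree less than $t$.

*Proof of Lemma 3.1.* (i) The limit follows from density of trigonometric polynomials in $L^2$. Split $\log f$ into a bounded part and a part with small $L^1$ norm. This shows that its Poisson integral is uniformly $o(1/\delta)$ as $\delta\to0$. In (B.2), take $\delta=\delta_0/\sqrt t$, let $t\to\infty$, and then let $\delta_0\to0$.

(ii) We have $|G(z)|\asymp\prod_j|z-z_j|^{k_j}$ in the disc. The lower bound follows from (B.2) with $\delta=1/t$.

For the upper bound, choose an integer $s>k+1/2$ and put $n=\lfloor t/s\rfloor$. Rotate $p(z)=(1+z+\dots+z^{n-1})^s$ so that it peaks at a zero of highest order. Then

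$$\int|p|^2\gtrsim n^{2s-1},\qquad \int|p|^2f\lesssim\int\min\{n,|\omega|^{-1}\}^{2s}|\omega|^{2k}\lesssim n^{2s-2k-1}.$$

For rational $f$, partial fractions show that the $j$th coefficient of $1/G$ is $O((j+1)^{k-1})$. Hence $\operatorname{tr}\Gamma_t^{-1}\le\operatorname{tr}(\Gamma_t^0)^{-1}\lesssim t^{2k}$.

(iii) Put $\delta=t^{-1/(1+\beta)}$. Splitting at $|\omega|=\delta$ shows that the Poisson integral of $|\omega|^{-\beta}$ is $O(\delta^{-\beta})$. Thus (B.2) gives $\log(1/\lambda_t)\lesssim t^{\beta/(1+\beta)}$.

Conversely, evaluate the Chebyshev polynomial of degree $t-1$ at $\cos(\omega/2)/\cos(\delta/2)$, and multiply by $e^{i(t-1)\omega/2}$. The result is a polynomial $p$ in $e^{i\omega}$ of degree $t-1$. It satisfies $|p|\le1$ for $\delta\le|\omega|\le\pi$, while

$$\int|p|^2\ge|p(1)|^2/t\ge e^{(t-1)\delta}/(4t).$$

Therefore $\lambda_t\lesssim e^{-\delta^{-\beta}}+te^{-(t-1)\delta}$. ∎

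**Lemma B.1.** *Let $G$ be as in Theorem 4.2. Every signal $u$ on $[1,t]$ has an extension $\bar u$ to all times, given by a fixed linear map applied coordinatewise, such that*

$$\|\bar u\|_{\ell^2}\lesssim\|u\|_t,\qquad \|G^{-1}\bar u\|_{\ell^2}\lesssim t^k\|u\|_t.$$

*Proof.* Let $\delta=1/t$ and $G_\delta(z)=G(e^{-\delta}z)$. Each numerator factor of $G$ has the form $1-az$ with $|a|\le1$. Dilation changes this factor by at most $1-e^{-\delta}$ on the closed disc. Its modulus is at least $1-e^{-\delta}$ on $|z|\le e^{-\delta}$. The denominator of $G$ has no zeros in the closed disc. Consequently,

$$\sup_{|z|=e^{-\delta}}|G_\delta/G|\lesssim1,\qquad \sup_{|z|=1}|G/G_\delta|\lesssim1,\qquad \sup_{|z|=1}|1/G_\delta|\lesssim t^k.$$

Let $x=(G_\delta/G)u$ on $[1,t]$, and set $x=0$ afterwards. By (B.1), $\|x\|_{\ell^2}\lesssim\|u\|_t$. The signal $\bar u=(G/G_\delta)x$ agrees with $u$ on $[1,t]$ by causality. Since $G^{-1}\bar u=G_\delta^{-1}x$, both bounds follow. ∎
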